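# Spatially Controlled Relay Beamforming: An Elementary Proof of 2-Stage Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality of the 2-stage relay motion policies of Kalogerias and Petropulu is revisited. It rests on their Fundamental Lemma of Stochastic Control, which interchanges expectation and constrained minimization when the conditional cost is jointly Borel and obeys the substitution rule. We give a short proof of this result under its original hypotheses, from basic measure theory alone. No analytic sets, capacities or measurable selection theorems are invoked. A single greedy construction shows both that the optimal value is measurable up to null sets and that nearly optimal policies exist. We also give direct proofs of the version for continuous, dominated costs over compact feasible sets, and of its verification for relay beamforming. Lastly, under the original Gaussian channel model with multipath fading, it is shown that optimal myopic control loses at most $O(1/\gamma)$ in expected Quality-of-Service (QoS) from one time slot to the next, where $\gamma$ is the correlation time.

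**Keywords.** Mobile Relay Beamforming, Stochastic Programming, Fundamental Lemma of Stochastic Control, Measurable Selections, Substitution Rule.

## 1 Introduction

Mobile relays can improve a wireless link by moving to places where the channel is predicted to be good. In [1], Kalogerias and Petropulu formulate this task as a *2-stage stochastic program*. Its decision variable is a *policy*, which maps past channel observations to the next relay positions. Their main optimality result is that the search over policies may be replaced, without loss, by a pointwise search over positions.

The general form of this result is their *Fundamental Lemma of Stochastic Control* ([1], Lemma 3), which assumes no continuity of the cost. It is specialized to continuous costs in ([1], Lemma 4), and applied to beamforming in ([1], Theorem 3). Its proof takes eight steps. It relies on Castaing representations [2], universal measurability of lower semianalytic functions [3], and Mackey's selection theorem [4].

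Related interchange rules are developed in [2, 5, 6, 7]. They are easy once enough measurable selections are available. For costs that are merely measurable, those selections come from a quoted theorem; see, for instance, ([7], Theorem 4.4). This step cannot be avoided, because the Fundamental Lemma itself implies that projections of Borel sets are measurable up to null sets (Remark 1).

Simplified proofs of the projection and section theorems are due to Bass [8], Lowther [9] and Theodorakopoulos [10], who work on general probability spaces. They use, respectively, auxiliary compact spaces, capacitability for monotone classes, and monotone Souslin schemes. Each approximates a set from within by sets with compact sections. To reach the Fundamental Lemma this way, one must then select from those sections, exhaust the remaining probability, and pass from sets to cost functions.

In this paper, we replace that whole chain by two short lemmas, which act directly on the cost. The first attaches countably many integer *labels* to the points of its domain, so that the cost is continuous along convergent sequences whose labels stabilize. The second chooses these labels greedily, *starting with the rounded cost itself*. The result is a nearly optimal Borel policy, and measurability of the optimal value comes out as a consequence. The complete proof of the Fundamental Lemma (Theorem 1) is Sections 6.1.1 and 6.1.2, which can be read independently of the beamforming model.

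The ingredients have classical origins, and our contribution is the way they are combined. Lemma 1 is a sequential substitute for the fact that a Borel function is continuous in a finer Polish topology ([11], Section 13). Its labels are the indices used in proving Egorov's theorem. Lemma 2 uses the measurable hulls of Szpilrajn-Marczewski ([11], Section 29) and the leftmost branch rule of Jankov and von Neumann ([11], Section 18). The final passage to expectations is standard [5, 6, 7].

We then recover the consequences drawn in [1]. Two of the six conditions in ([1], Lemma 4) follow from the other four, so the beamforming problem can be verified without computing a conditional density (Theorems 2 and 3). The monotonicity results ([1], Theorems 6 and 7) are also proved, the latter with a quantified slack in place of an approximate inequality (Theorems 4 and 5).

*Notation:* $\mathbb N\triangleq\{0,1,\dots\}$, $\overline{\mathbb R}\triangleq[-\infty,+\infty]$, $\inf\varnothing\triangleq+\infty$ and $\arctan(\pm\infty)\triangleq\pm\pi/2$. Euclidean and operator norms are denoted by $\|\cdot\|$, and the uniform norm by $\|\cdot\|_\infty$. The base space $(\Omega,\mathscr F,\mathcal P)$ is complete and otherwise arbitrary. An expectation *exists* if it is defined in $\overline{\mathbb R}$. For a random function $g$, we write $g(X)$ for $\omega\mapsto g(\omega,X(\omega))$.

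## 2 System Model

We use the model of [1]. A source and a destination communicate through $R$ amplify-and-forward relays, which move in a compact set $\mathcal S\subset\mathbb R^2$ during time slots $t=1,\dots,N_T$. Let $f_S(p,t)$ and $f_D(p,t)$ be the channels from $p\in\mathcal S$ to the two terminals. For relays at $\mathbf p=(p_1,\dots,p_R)$, the network QoS is the optimal Signal-to-Interference+Noise Ratio (SINR),

$$
V(\mathbf p,t)\triangleq\sum_{i=1}^R V_I(p_i,t),\qquad
V_I\triangleq\frac{P_cP_0|f_S|^2|f_D|^2}{P_0\nu_D|f_S|^2+P_c\nu_R|f_D|^2+\nu_R\nu_D},
$$

where $P_0,P_c>0$ are transmit powers and $\nu_R,\nu_D>0$ are noise powers.

From $\mathbf p$, the relays can reach $\mathcal C(\mathbf p)\triangleq\{\mathbf q\in\mathcal S^R:\mathbf q-\mathbf p\in\mathcal G\}$, where $\mathcal G$ is compact and contains $\mathbf 0$. The selected positions are denoted by $\mathbf p^o(t)$, with $\mathbf p^o(1)$ deterministic. Let $\mathscr C_t$ be the $\sigma$-algebra generated by the positions and channel magnitudes observed through slot $t$, with $\mathscr C_0$ trivial. A policy $\mathbf p(t)$ is *admissible* if it is $\mathscr C_{t-1}$-measurable and takes values in $\mathcal C(\mathbf p^o(t-1))$.

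## 3 Spatiotemporal Channel Model

Up to an additive constant, the two channel magnitudes in dB form the $\mathbb R^2$-valued field

$$
L(p,t)\triangleq\alpha(p)+\sigma(p,t)+\xi(p,t).
$$

The path loss $\alpha$ is deterministic and continuous. The shadowing $\sigma$ and the multipath fading $\xi$ are independent centered Gaussian fields, continuous in $p$ for every $\omega$. The fields $\xi(\cdot,t)$ are i.i.d. in $t$, with $\xi(p,t)\sim\mathcal N(0,\sigma_\xi^2\mathbf I_2)$, and

$$
\mathbb E\{\sigma(p,t)\sigma(q,s)^T\}=\eta^2e^{-\|p-q\|/\beta}\varphi^{|t-s|}\,\mathbf K,\qquad
\mathbf K\triangleq\begin{bmatrix}1&\kappa\\ \kappa&1\end{bmatrix},\qquad \varphi\triangleq e^{-1/\gamma},\tag{3.1}
$$

where $\eta,\beta,\gamma>0$ and $0\le\kappa<1$.

With $\varsigma\triangleq\log(10)/10$, we have $V_I=r(L)$, where

$$
r(x)\triangleq\left(c_1e^{-\varsigma x_1}+c_2e^{-\varsigma x_2}+c_3e^{-\varsigma(x_1+x_2)}\right)^{-1}
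$$

for constants $c_1,c_2,c_3>0$. We need only the immediate bounds

$$
0<r(x)\le e^{\varsigma\|x\|}/c_1,\qquad 0\le\partial_jr(x)\le\varsigma\, r(x),\quad j=1,2.\tag{3.2}
$$

## 4 Spatially Controlled Relay Beamforming

This section states the general interchange results, and then applies them to the model above. Proofs are given in the Appendices.

### 4.1 2-Stage Optimization & The Fundamental Lemma

Let $Y:\Omega\to\mathbb R^M$ be a random element, generating the $\sigma$-algebra $\mathscr Y$. Let $Z\triangleq\mathcal Z(Y)$, for a Borel map $\mathcal Z:\mathbb R^M\to\mathbb R^N$. Let $\mathcal X:\mathbb R^N\rightrightarrows\mathbb R^N$ have nonempty closed values and be *Borel measurable*, meaning that $\{z:\mathcal X(z)\cap A\ne\varnothing\}$ is Borel for every closed $A$. The decision set is

$$
\mathcal D\triangleq\{X: X\text{ is }\mathscr Y\text{-measurable and }X\in\mathcal X(Z)\text{ a.s.}\}.
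$$

Let $g:\Omega\times\mathbb R^N\to\mathbb R$ be such that $\mathbb E\{g(x)\}$ exists for every $x$. The main result is the following.

**Theorem 1. (Fundamental Lemma / Borel Costs; [1], Lemma 3)** *The set $\mathcal D$ is nonempty. Suppose that:*

- *$\mathbb E\{g(X)\}$ exists for all $X\in\mathcal D$, and is less than $+\infty$ for some $X\in\mathcal D$.*
- *There is a Borel $h:\mathbb R^M\times\mathbb R^N\to\overline{\mathbb R}$ such that $h(Y,x)$ is a version of $\mathbb E\{g(x)|\mathscr Y\}$ for each $x$, and the substitution rule $\mathbb E\{g(X)|\mathscr Y\}=h(Y,X)$ holds a.s. for each $X\in\mathcal D$.*

*Then $\vartheta\triangleq\inf_{x\in\mathcal X(Z)}h(Y,x)$ is measurable relative to the completion of $\mathscr Y$ under $\mathcal P|_{\mathscr Y}$, and*

$$
\inf_{X\in\mathcal D}\mathbb E\{g(X)\}=\mathbb E\{\vartheta\}.
$$

*Proof of Theorem 1.* See Appendix A. ∎

For continuous costs, the infimum is attained. Now let $\mathscr Y\subseteq\mathscr F$ be any $\sigma$-algebra and $U\subseteq\mathbb R^N$ any nonempty closed set. Consider $Z:\Omega\to U$, $g:\Omega\times U\to\mathbb R$ and a nonempty-valued $\mathcal X:U\rightrightarrows U$, with $\mathcal D$ defined as before. The conditions of [1] are:

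- **C1.** $\mathcal X$ has compact values and a closed graph.
- **C2.** $Z$ is $\mathscr Y$-measurable.
- **C3.** $\mathbb E\{g(X)\}$ exists for all $X\in\mathcal D$, and is less than $+\infty$ for some $X\in\mathcal D$.
- **C4.** $\sup_x|g(x)|\le\psi$ for an integrable $\psi$.
- **C5.** $g$ is measurable in $\omega$ and continuous in $x$.
- **C6.** There are versions $H(x)$ of $\mathbb E\{g(x)|\mathscr Y\}$ such that $H(\omega,\cdot):U\to\overline{\mathbb R}$ is continuous for every $\omega$.

**Theorem 2. (Fundamental Lemma / Continuous Costs; cf. [1], Lemma 4)** *Assume **C1**, **C2**, **C4** and **C5**. Then **C3** and **C6** hold. For any $H$ as in **C6**, the value $\vartheta\triangleq\min_{x\in\mathcal X(Z)}H(x)$ is $\mathscr Y$-measurable. It is attained, for every $\omega$, by a $\mathscr Y$-measurable $X^*$, and*

$$
\inf_{X\in\mathcal D}\mathbb E\{g(X)\}=\mathbb E\{\vartheta\}=\mathbb E\{g(X^*)\}.
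$$

*In particular, if the minimizer is unique, it is $\mathscr Y$-measurable.*

*Proof of Theorem 2.* See Appendix A. ∎

### 4.2 SINR Maximization

For $t\ge2$, the 2-stage problem and its pointwise counterpart are

$$
\text{maximize }\ \mathbb E\{V(\mathbf p(t),t)\}\ \text{ over admissible policies }\mathbf p(t),\tag{4.1}
$$

$$
\text{maximize }\ \sum_{i=1}^R\mathbb E\{V_I(p_i,t)|\mathscr C_{t-1}\}\ \text{ over }\mathbf p\in\mathcal C(\mathbf p^o(t-1)).\tag{4.2}
$$

In (4.2), continuous versions are understood. Any two such versions agree outside a single null set.

**Theorem 3. (Verification / SINR Maximization; [1], Theorem 3)** *Under the model of Sections 2 and 3, let $\mathbf p^o(t-1)$ be $\mathscr C_{t-2}$-measurable. Then **C1–C6** hold for*

$$
U=\mathcal S^R,\quad\mathcal X=\mathcal C,\quad Z=\mathbf p^o(t-1),\quad\mathscr Y=\mathscr C_{t-1},\quad g=-V(\cdot,t).
$$

*Hence (4.2) has a $\mathscr C_{t-1}$-measurable maximizer that solves (4.1), and the optimal value of (4.1) is the expected optimal value of (4.2). If the maximizer is unique and is selected as $\mathbf p^o(t)$, the hypothesis holds again at the next slot.*

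*Proof of Theorem 3.* See Appendix B. ∎

### 4.3 Theoretical Guarantees: QoS Across Time Slots

In this subsection, all selected policies are admissible, and $\mathbf p^*(t)$ solves (4.1). The previous policy $\mathbf p^o(t-1)$ may be optimal or not. The first result concerns a general integrable field $V$, with the *linear martingale difference generator* property of [1].

**Theorem 4. (Martingale-Type Objectives; [1], Theorem 6)** *Suppose that (4.1) satisfies **C1–C6** at all slots, and that $\mathbf p^o(t-1)$ is measurable relative to a $\sigma$-algebra $\mathscr H\subseteq\mathscr F$. For $s\in\{t-1,t\}$, let $h_s(\mathbf p)$ be versions of $\mathbb E\{V(\mathbf p,s)|\mathscr H\}$ that obey the substitution rule at $\mathbf p^o(t-1)$. If, for some $\varrho\in\mathbb R$, $h_t(\cdot)=\varrho\, h_{t-1}(\cdot)$ outside a single null set, then*

$$
\varrho\,\mathbb E\{V(\mathbf p^o(t-1),t-1)\}=\mathbb E\{V(\mathbf p^o(t-1),t)\}\le\mathbb E\{V(\mathbf p^*(t),t)\}.
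$$

For the SINR, ([1], Theorem 7) asserts these relations approximately, with $\varrho=1$, when $\gamma$ is large. The next result bounds the error.

**Theorem 5. (QoS Is Nondecreasing up to a Slack)** *Under the model of Sections 2 and 3, let $\delta_\gamma\triangleq1/\gamma$ if $\sigma_\xi>0$, and $\delta_\gamma\triangleq1/\sqrt\gamma$ if $\sigma_\xi=0$. There is a finite constant $C$, independent of $\gamma$, $t$, $N_T$ and the policies, such that, for all $i$ and all $t\ge2$,*

$$
\left|\mathbb E\{V_I(p_i^o(t-1),t)\}-\mathbb E\{V_I(p_i^o(t-1),t-1)\}\right|\le C\delta_\gamma.\tag{4.3}
$$

*The same holds for $V$ with the bound $RC\delta_\gamma$, and*

$$
\mathbb E\{V(\mathbf p^o(t-1),t-1)\}\le\mathbb E\{V(\mathbf p^*(t),t)\}+RC\delta_\gamma.\tag{4.4}
$$

*If the problem is separable, that is, $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_R$, then (4.4) also holds for each relay's term $V_I$, with slack $C\delta_\gamma$.*

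*Proofs of Theorems 4 and 5.* See Appendix B. ∎

## 5 Conclusions

We have proved the Fundamental Lemma of [1], under its original hypotheses, by labeling the domain of the cost and choosing labels greedily. For continuous, dominated costs over compact feasible sets, exact optimal policies follow by bisection. For the beamforming problem, verification reduces to one exponential moment bound. The same bound quantifies the slack in the monotonicity of the expected QoS.

## 6 Appendices

### 6.1 Appendix A: Measurability & The Fundamental Lemma

#### 6.1.1 Labels & Nearly Optimal Selections

**Definition 1. (Labels)** A *label* is any map $w:\mathbb R^d\to\mathbb N$. A function $f:\mathbb R^d\to\mathbb R$ is *controlled* by a countable family of labels if $f(z_n)\to f(z)$ whenever $z_n\to z$ and each label of the family is eventually constant along $(z_n)$.

The eventual value of $w(z_n)$ is not required to equal $w(z)$.

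**Lemma 1. (Borel Functions Are Controlled)** *Every Borel $f:\mathbb R^d\to\mathbb R$ is controlled by some countable family of labels.*

*Proof of Lemma 1.* Continuous functions need no labels. Sums and products of controlled functions are controlled by pooling their labels.

Suppose that $f_j\to f$ pointwise, with each $f_j$ controlled. Pool the labels of all the $f_j$, and add the labels

$$
m_k(z)\triangleq\min\{m:\ |f_j(z)-f(z)|\le1/k\text{ for all }j\ge m\},\qquad k\ge1.
$$

Let $z_n\to z$, with each of these labels eventually constant. If $j$ is at least the eventual value of $m_k(z_n)$, then, since $f_j(z_n)\to f_j(z)$,

$$
\limsup_n|f(z_n)-f(z)|\le1/k+|f_j(z)-f(z)|.
$$

Letting $j\to\infty$ and then $k\to\infty$ shows that $f$ is controlled.

The sets with controlled indicators therefore form a $\sigma$-algebra. It contains the closed sets, whose indicators are limits of continuous functions. So Borel simple functions are controlled, and so are their pointwise limits. ∎

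**Lemma 2. (Greedy Selection)** *Let $\mu$ be a Borel probability measure on $\mathbb R^M$, let $f:\mathbb R^M\times\mathbb R^N\to[0,\infty)$ be Borel, and let $\varepsilon>0$. There is a Borel $s:\mathbb R^M\to\mathbb R^N$ such that, for all $y$ outside a Borel $\mu$-null set,*

$$
f(y,s(y))\le\inf_xf(y,x)+\varepsilon.
$$

*Proof of Lemma 2.* Put $w_1\triangleq\lfloor f/\varepsilon\rfloor$. Let $w_2,w_3,\dots$ list labels controlling $f$ together with, for each $n$, a label that numbers the half-open dyadic cubes of side $2^{-n}$. For a finite word $a=(a_1,\dots,a_k)$ over $\mathbb N$, define the cell

$$
C_a\triangleq\{z\in\mathbb R^M\times\mathbb R^N:\ w_1(z)=a_1,\dots,w_k(z)=a_k\},
$$

and let $A_a$ be its projection on $\mathbb R^M$. The diameters of the cells tend to zero as $k\to\infty$. Fix a point $z_a$ in each nonempty cell, and write $aj$ for the word $a$ followed by $j$.

**Step 1.** *Discard one null set.*

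Choose a Borel $B_a\supseteq A_a$ of least measure, by intersecting a minimizing sequence of Borel supersets. Intersecting also with the closure of $A_a$, we may assume that

$$
A_a\subseteq B_a\subseteq\overline{A_a}.\tag{6.1}
$$

Since $A_a=\bigcup_jA_{aj}$, the Borel set $B_a\cap\bigcup_jB_{aj}$ still contains $A_a$. By minimality, $B_a\setminus\bigcup_jB_{aj}$ is null. Let $E$ be the union of these countably many null sets. ★

**Step 2.** *Choose labels greedily.*

Let $y\notin E$. Start from the empty word, for which $B_a=\mathbb R^M$, and repeatedly append to $a$ the least $j$ with $y\in B_{aj}$. Such a $j$ exists because $y\notin E$. The word $a^k(y)$ obtained after $k$ steps is a Borel function of $y$, since it is determined by membership in countably many Borel sets.

The cells $C_{a^k(y)}$ are nested, and they are nonempty by (6.1). Hence the Borel functions $z_k(y)\triangleq z_{a^k(y)}$ converge. Again by (6.1), the first component of $z_k(y)$ is within $\operatorname{diam}C_{a^k(y)}$ of $y$. The limit therefore has the form $(y,s(y))$, with $s$ Borel. Set $s\triangleq0$ on $E$. ★

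**Step 3.** *The selection is $\varepsilon$-optimal.*

Let $y\notin E$ and $x\in\mathbb R^N$. For the one-letter word $j=w_1(y,x)$, we have $y\in A_j\subseteq B_j$. The first letter chosen in Step 2 is thus at most $\lfloor f(y,x)/\varepsilon\rfloor$, which gives

$$
f(z_k(y))<f(y,x)+\varepsilon,\qquad k\ge1.
$$

Each label $w_i$ is constant along $(z_k(y))_{k\ge i}$. So the left side converges to $f(y,s(y))$, and the claim follows. ∎

#### 6.1.2 Proof of Theorem 1

The set $\Gamma\triangleq\{(y,x):x\in\mathcal X(\mathcal Z(y))\}$ is Borel. Indeed, since $\mathcal X$ has closed values, $\Gamma^c$ is the union of the sets $\{y:\mathcal X(\mathcal Z(y))\cap B=\varnothing\}\times B$, over closed balls $B$ with rational center and radius. Let $\mu$ be the law of $Y$. Lemma 2, with $f=\mathbf 1_{\Gamma^c}$ and $\varepsilon=1/2$, gives $s(Y)\in\mathcal D$, so $\mathcal D\ne\varnothing$.

Now take $f\triangleq2+\arctan h$ on $\Gamma$, and $f\triangleq5$ elsewhere. For $n\ge1$, apply Lemma 2 with $\varepsilon=1/n$, obtaining $X_n\triangleq s_n(Y)$. Since $f<4$ on $\Gamma$ and $\mathcal X$ has nonempty values, $X_n\in\mathcal D$. Also choose $X_0\in\mathcal D$ with $\mathbb E\{g(X_0)\}<+\infty$. Outside one null set in $\mathscr Y$, all the $X_n$ are feasible, and $\arctan h(Y,X_n)\le\arctan\vartheta+1/n$ for $n\ge1$. Outside that set, therefore,

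$$
\vartheta=\inf_{n\ge0}h(Y,X_n),
$$

which proves the measurability claim.

Let $\widetilde X_n\in\mathcal D$ be, at each $\omega$, the first of $X_0,\dots,X_n$ at which $h(Y,\cdot)$ is smallest. Then $h(Y,\widetilde X_n)\downarrow\vartheta$ a.s., and $h(Y,X_0)$ has an integrable positive part. By the substitution rule and monotone convergence, $\mathbb E\{\vartheta\}$ exists and

$$
\mathbb E\{g(\widetilde X_n)\}=\mathbb E\{h(Y,\widetilde X_n)\}\downarrow\mathbb E\{\vartheta\}\in[-\infty,+\infty).
$$

Conversely, $\mathbb E\{g(X)\}=\mathbb E\{h(Y,X)\}\ge\mathbb E\{\vartheta\}$ for every $X\in\mathcal D$. ∎

*Remark 1.* Let $A\subseteq\mathbb R^M\times\mathbb R^N$ be Borel. Take $\Omega=\mathbb R^M$ with a completed Borel probability measure, $Y$ the identity, $\mathcal X\equiv\mathbb R^N$ and $g=h=\mathbf 1_{A^c}$. Then $\{\vartheta=0\}$ is the projection of $A$. Every proof of Theorem 1 must therefore establish or quote the measurable projection theorem for Borel sets. Here, that work is done by Lemmas 1 and 2. ■

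#### 6.1.3 The Substitution Rule for Continuous Costs

Existence of continuous conditional expectations is classical; see [12] for a general theory. The first half of the next proof condenses the approximation argument of ([1], Theorem 8).

**Lemma 3. (Continuous Versions & Substitution)** *Conditions **C4** and **C5** imply **C6**. Under these conditions, for any $H$ as in **C6** and any $\mathscr Y$-measurable $X:\Omega\to U$, $g(X)$ is integrable and $\mathbb E\{g(X)|\mathscr Y\}=H(X)$ a.s.*

*Proof of Lemma 3.* Enumerate a countable dense set $U_0\subseteq U$. Suppose only that $H$ is continuous in $x$, and that $H(x)$ is a version of $\mathbb E\{g(x)|\mathscr Y\}$ for $x\in U_0$. Let $X_n$ be the first point of $U_0$ within $1/n$ of $X$. Splitting $\Omega$ into the events $\{X_n=x\}\in\mathscr Y$ gives $\mathbb E\{g(X_n)|\mathscr Y\}=H(X_n)$ a.s. Continuity and conditional dominated convergence give the same identity for $X$. Taking $X$ constant shows that $H$ satisfies **C6**.

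To construct such an $H$, choose finite versions $H(x)$ for $x\in U_0$. Let $\Delta_{k,n}$ be the supremum of $|g(x)-g(x')|$ over $x,x'\in U_0$ with norms at most $k$ and $\|x-x'\|\le1/n$. Then $\Delta_{k,n}\le2\psi$, and $\Delta_{k,n}\to0$ as $n\to\infty$, by uniform continuity. Outside one null set in $\mathscr Y$, for all $k$, $n$ and all such pairs,

$$
|H(x)-H(x')|\le\mathbb E\{\Delta_{k,n}|\mathscr Y\},\qquad\lim_n\mathbb E\{\Delta_{k,n}|\mathscr Y\}=0.
$$

There, $H$ is uniformly continuous on bounded subsets of $U_0$, so it extends continuously to $U$. Set $H\triangleq0$ on the null set. ∎

#### 6.1.4 Proof of Theorem 2

Lemma 3 gives **C6**. We find a minimizer by successive approximation, in the manner of Kuratowski and Ryll-Nardzewski [13]. Let $G$ be the graph of $\mathcal X$, and let $\widehat H\triangleq\arctan H$. For each closed dyadic cube $Q$,

$$
m_Q\triangleq\inf_{x\in Q\cap\mathcal X(Z)}\widehat H(x)=\sup_n\ \inf_{x\in Q\cap U}\left[\widehat H(x)+n\operatorname{dist}((Z,x),G)\right].
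$$

Here "$\ge$" is clear. If the right side is finite, the penalized minimizers have a cluster point in $Q\cap U$. That point is feasible, because $\widehat H$ is bounded and $G$ is closed, and this gives "$\le$".

The infima on the right may be taken over a countable dense subset of $Q\cap U$. So each $m_Q$ is $\mathscr Y$-measurable, as is $\arctan\vartheta=\inf_Qm_Q$.

For every $\omega$, the set of minimizers is nonempty and compact. It meets $Q$ exactly when $m_Q=\arctan\vartheta$. In a fixed enumeration, choose the first unit cube with this property, then the first of its $2^N$ dyadic children with this property, and so on. The centers are $\mathscr Y$-measurable, and they converge to a minimizer $X^*$.

Finally, for $X\in\mathcal D$, Lemma 3 gives

$$
\mathbb E\{g(X)\}=\mathbb E\{H(X)\}\ge\mathbb E\{\vartheta\}=\mathbb E\{H(X^*)\}=\mathbb E\{g(X^*)\}.
$$

All terms are finite, so **C3** holds as well. ∎

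### 6.2 Appendix B: Proofs / Sections 4.2 & 4.3

#### 6.2.1 Proof of Theorem 3

The following bound and its proof are due to Fernique [14], and are included for completeness.

**Lemma 4. (Exponential Moments)** *If $\chi$ is a centered Gaussian field on $\mathcal S$ with continuous paths, then $\mathbb E\{e^{\lambda\|\chi\|_\infty}\}<\infty$ for every $\lambda>0$.*

*Proof of Lemma 4.* Let $q(u)\triangleq2\mathcal P(\|\chi\|_\infty>u)$, and fix $u_0>0$ with $q(u_0)\le1/2$. If $\chi'$ is an independent copy of $\chi$, then $(\chi\pm\chi')/\sqrt2$ are again two independent copies. Both have uniform norm above $u$ when $\|\chi'\|_\infty\le u_0$ and $\|\chi\|_\infty>u_0+\sqrt2u$. Hence $q(u_0+\sqrt2u)\le q(u)^2$.

With $u_{k+1}\triangleq u_0+\sqrt2u_k$, we get $u_k=O(2^{k/2})$ and $q(u_k)\le2^{-2^k}$. The expectation is thus at most $e^{\lambda u_0}+\sum_ke^{\lambda u_{k+1}}2^{-2^k}<\infty$. ∎

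The graph of $\mathcal C$ is compact and contains the diagonal, so $\mathcal C$ has nonempty values and **C1** holds. Condition **C2** follows from $\mathscr C_{t-2}\subseteq\mathscr C_{t-1}$, and **C5** from $V_I=r(L)$. By (3.2),

$$
0<V_I(p,t)\le c_1^{-1}\exp\left(\varsigma\|\alpha\|_\infty+\varsigma\|\sigma(\cdot,t)+\xi(\cdot,t)\|_\infty\right),
$$

so Lemma 4 gives **C4**, both for $V_I$ and for $V$. Lemma 3 supplies the continuous versions in (4.2), and Theorem 2 gives the remaining claims. ∎

#### 6.2.2 Proof of Theorem 4

This is the argument of [1], in short form. With $\mathbf q\triangleq\mathbf p^o(t-1)$,

$$
\varrho\,\mathbb E\{V(\mathbf q,t-1)\}=\varrho\,\mathbb E\{h_{t-1}(\mathbf q)\}=\mathbb E\{h_t(\mathbf q)\}=\mathbb E\{V(\mathbf q,t)\}.
$$

Staying at $\mathbf q$ is admissible at slot $t$, so the last term is at most the optimal value. ∎

#### 6.2.3 Proof of Theorem 5

Put $q\triangleq p_i^o(t-1)$. For $t=2$, $q$ is deterministic, and the left side of (4.3) vanishes by stationarity.

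Let $t\ge3$, and let $\mathscr H$ be generated by the entire fields $\sigma(\cdot,s)$ and $\xi(\cdot,s)$, $s\le t-2$. Path continuity and induction on the slots give $\mathscr C_{t-2}\subseteq\mathscr H$, so $q$ is $\mathscr H$-measurable. For $u\in[0,1]$, define

$$
\mathbf A_u\triangleq\left((1-u^2)\eta^2\mathbf K+\sigma_\xi^2\mathbf I_2\right)^{1/2},\qquad
H_u(p)\triangleq\int r\big(\alpha(p)+u\,\sigma(p,t-2)+\mathbf A_uw\big)\,\mathcal N(\mathrm dw),
$$

where $\mathcal N$ is the standard Gaussian law on $\mathbb R^2$. By (3.2) and dominated convergence, $H_u$ is continuous in $p$.

For $j=1,2$, the vector $L(p,t-2+j)-\alpha(p)-\varphi^j\sigma(p,t-2)$ is centered Gaussian. By (3.1), it has covariance $\mathbf A_{\varphi^j}^2$ and is uncorrelated with the generators of $\mathscr H$, hence independent of $\mathscr H$. So $H_{\varphi^j}(p)$ is a version of $\mathbb E\{V_I(p,t-2+j)|\mathscr H\}$, and Lemma 3 yields

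$$
\mathbb E\{V_I(q,t)\}-\mathbb E\{V_I(q,t-1)\}=\mathbb E\{H_{\varphi^2}(q)-H_\varphi(q)\}.\tag{6.2}
$$

We have $0\le\varphi-\varphi^2\le\min\{1,1/\gamma\}\le\delta_\gamma$. The matrices $\mathbf A_\varphi^2$ and $\mathbf A_{\varphi^2}^2$ share the eigenvectors of $\mathbf K$. Their corresponding eigenvalues lie in $[\sigma_\xi^2,\sigma_\xi^2+2\eta^2]$ and differ by at most $4\eta^2/\gamma$. Hence $\|\mathbf A_{\varphi^2}-\mathbf A_\varphi\|$ is at most $2\eta/\sqrt\gamma$, and at most $2\eta^2/(\sigma_\xi\gamma)$ when $\sigma_\xi>0$.

With $W\triangleq\|\sigma(\cdot,t-2)\|_\infty$, the mean value theorem and (3.2) now give

$$
\|H_{\varphi^2}-H_\varphi\|_\infty\le C'\delta_\gamma(1+W)e^{\varsigma W},
$$

where $C'$ depends only on $c_1$, $\|\alpha\|_\infty$, $\eta$ and $\sigma_\xi$. The law of $W$ does not depend on $t$, $N_T$ or $\gamma$. By Lemma 4, $C\triangleq C'\,\mathbb E\{(1+W)e^{\varsigma W}\}$ is finite, and (6.2) proves (4.3).

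Summing over $i$ gives the bound for $V$. Since staying still is admissible, (4.4) follows. If $\mathcal G$ is a product, replacing only $p_i^*(t)$ by $q$ is also admissible. Thus $\mathbb E\{V_I(q,t)\}\le\mathbb E\{V_I(p_i^*(t),t)\}$, and (4.3) gives the last claim. ∎

*Remark 2.* Policies may also use side information independent of $(\sigma,\xi)$, such as the channel phases in [1]. The proof of Theorem 3 works for any filtration, and in the proof of Theorem 5 one adjoins that information to $\mathscr H$. ■

## References

[1] D. S. Kalogerias and A. P. Petropulu, "Spatially controlled relay beamforming: 2-stage optimal policies," arXiv:1705.07463, 2017.

[2] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[3] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[4] G. W. Mackey, "Borel structure in groups and their duals," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

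[5] F. Hiai and H. Umegaki, "Integrals, conditional expectations, and martingales of multivalued functions," *J. Multivariate Anal.*, vol. 7, 1977.

[6] J.-P. Chancelier, M. De Lara, and B. Tran, "Minimization interchange theorem on posets," arXiv:2107.05903, 2021.

[7] M. N. Bùi and P. L. Combettes, "Interchange rules for integral functions," arXiv:2305.04872, 2023.

[8] R. F. Bass, "The measurability of hitting times," *Electron. Commun. Probab.*, vol. 15, 2010; corrected version, arXiv:1001.3619.

[9] G. Lowther, "Proof of the measurable projection and section theorems," *Almost Sure*, almostsuremath.com, January 10, 2019.

[10] S. Theodorakopoulos, "New proofs to measurable, predictable and optional section theorems," arXiv:2310.13086, 2023.

[11] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[12] E. B. Dynkin and I. V. Evstigneev, "Regular conditional expectations of correspondences," *Theory Probab. Appl.*, vol. 21, 1976.

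[13] K. Kuratowski and C. Ryll-Nardzewski, "A general theorem on selectors," *Bull. Acad. Polon. Sci.*, vol. 13, 1965.

[14] X. Fernique, "Intégrabilité des vecteurs gaussiens," *C. R. Acad. Sci. Paris*, vol. 270, 1970.
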